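# MINIMAX ROBUST ESTIMATION OF WAVELET VARIANCE FOR NON-GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The wavelet variance and the spectrum are two ways of dividing up the variance of a time series or a random field. We determine, up to constants, how accurately any such division can be estimated in large samples when a fraction $\epsilon$ of the observations is replaced, possibly in a way that depends on the data. The process is stationary and mixing, with mean zero, a spectral density and a bounded $p$th moment, $p>2$. No distributional form or mixing rate is assumed. The minimax absolute error is equivalent to a norm of a family of Fourier multipliers, and it is attained by setting the largest observations to zero before a conventional analysis. For finite $p$, the rate is that of the variance alone, $\epsilon^{1-2/p}$, if and only if the multipliers are uniformly of weak type $(p,p)$. Daubechies wavelet variances have this rate with their errors summed over all scales, whereas the spectral density in $L^1$ has only its square root. For a random field, the power in a polygon of wavenumbers has the first rate and the power in a disc has the second. For bounded data the wavelet rate is $\epsilon\log(1/\epsilon)$ for a time series and for the tri-diagonal decomposition of a field, and $\epsilon\log^2(1/\epsilon)$ for the full decomposition. These distinctions disappear if the contamination is independent of the process.

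*Key words and phrases:* Besicovitch set, Daubechies wavelet filter, Fourier multiplier, Minimax bias, Random field, Replacement outliers, Trimming.

## 1. Introduction

A bank of filters splits a stationary process into components, and the variances of the components give an analysis of the process variance. Wavelet filters lead to the wavelet variance, with one term for each dyadic scale (Percival, 1995; Percival and Walden, 2000). Narrow band-pass filters lead to the spectral density function (SDF). The choice between the two is usually made on grounds of interpretation. We show that it also determines how much damage outliers can do.

Robust estimation of the wavelet variance was taken up by Mondal and Percival (2008, 2012), who applied M-estimators to the wavelet coefficients of Gaussian processes and proposed a block version for non-Gaussian ones. Kouamo et al. (2013) gave limit theory for related estimators under long memory. Guerrier and Molinari (2016) and Guerrier et al. (2022) developed estimators with bounded influence. These results describe particular estimators, and they do not identify the smallest error that is possible at a given level of contamination. At coarse scales that question is delicate. If one observation in every $2^j$ is made very large, then every Haar coefficient of level $j$ is very large, and an M-estimator based on those coefficients breaks down. Such propagation motivated the data cleaners of Kleiner et al. (1979) and Bruce et al. (1994).

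For independent observations the answer is known. With a bounded $p$th moment and a fraction $\epsilon$ of outliers, the optimal error for a variance is of order $\epsilon^{1-2/p}$. Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2022) obtained the same order for a covariance matrix in operator norm, assuming a moment bound for every projection and contamination of whole vectors. For time series, Xu et al. (2026) treat autocovariances under heavy tails. None of this covers a single contaminated realization in which each outlier enters every scale and every lag.

Here we solve that problem, up to constants, for an arbitrary analysis of variance. We work with zero-mean stationary mixing processes that have an SDF and a bounded marginal $p$th moment, and we measure absolute error in the large sample limit. The contamination may depend on the process. Theorem 1 identifies the minimax error with a norm of a family of convolution operators, and shows that one trimming rule attains it for all analyses and all $p$. Theorem 2 evaluates this norm for wavelets. For finite $p$, the wavelet variances at all scales together can be estimated at the same rate as a single variance. For bounded fields, the tri-diagonal decomposition of Mondal and Percival (2008) is more robust than their full decomposition by exactly one logarithm. Theorems 3 and 4 show that the SDF of a time series, and the power of a field in even one sharply cut band with a curved edge, have the slowest possible rate $\epsilon^{1/2-1/p}$. Theorem 5 shows that a different estimator restores the rate $\epsilon^{1-2/p}$ for the whole SDF when the contamination is independent of the process.

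The proofs, which are in the Appendix, draw on martingale inequalities and on Fefferman's (1971) argument for the disc multiplier. Those tools are classical. To our knowledge, the equivalence with robust estimation and the rates that follow from it are new.

## 2.1. Daubechies Wavelet Filter

Fix a Daubechies filter of even width $L\ge2$. Let $\{h_{j,l}\}$ and $\{g_{j,l}\}$ be its level $j$ wavelet and scaling filters. They are supported on $0\le l\le(2^j-1)(L-1)$ and normalized so that $\sum_l h_{j,l}^2=\sum_l g_{j,l}^2=2^{-j}$. Their squared gain functions $\mathcal H_j$ and $\mathcal G_j$ satisfy

$$\mathcal G_j(f)=\prod_{l=0}^{j-1}\cos^L(2^l\pi f)\,P\{\sin^2(2^l\pi f)\},\qquad P(y)=\sum_{l=0}^{L/2-1}\binom{L/2-1+l}{l}y^l, \tag{2.1}$$

and $\mathcal H_j=\mathcal G_{j-1}-\mathcal G_j$, where $\mathcal G_0=1$. See Percival and Walden (2000).

## 2.2. Analyses of Variance for Time Series and Random Fields

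Let $\{X_t,\ t\in\mathbb Z^d\}$ be stationary with SDF $S_X$. Integrals over frequency are taken on $[-\frac12,\frac12]^d$. An *analysis of variance* is a sequence of even functions $m_k\ge0$ that sum to one almost everywhere. Its components $\theta_k=\int m_kS_X$ add up to $\operatorname{var}(X_t)$.

For a time series, the choice

$$\{\mathcal H_j(f):j\ge1\} \tag{2.2}$$

gives the wavelet variances. For a field on $\mathbb Z^2$, Mondal and Percival (2008) consider the full wavelet-wavelet decomposition

$$\{\mathcal H_j(f)\mathcal H_{j'}(f'):j,j'\ge1\} \tag{2.3}$$

and a tri-diagonal decomposition, which we index as

$$\{\mathcal H_j(f)\mathcal H_j(f'),\ \ \mathcal G_j(f)\mathcal H_j(f'),\ \ \mathcal H_j(f)\mathcal G_j(f'):j\ge1\}. \tag{2.4}$$

To treat these and other targets together, we call a countable family $\mathcal M$ of real, even, measurable functions with $|m|\le1$ a *summary*. The loss of an estimate $\hat\theta(\cdot)$ is

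$$\sup_{m\in\mathcal M}\Big|\hat\theta(m)-\int mS_X\Big|. \tag{2.5}$$

For an analysis of variance, $\mathcal M$ consists of the finite sums $\sum a_km_k$ with $a_k\in\{-1,0,1\}$. Estimates $\hat\theta_k$ of the components then have loss $\sum_k|\hat\theta_k-\theta_k|$. For the SDF, $\mathcal M$ consists of the even step functions with rational breakpoints and values $\pm1$, and an even estimate of $S_X$ has its $L^1$ error as loss. A single band power corresponds to a family with one member.

## 2.3. Contamination and Minimax Risk

Throughout, $2<p\le\infty$, $q=p/(p-1)$ and $0<\epsilon\le\frac12$. Let $\mathcal P_p$ be the class of processes satisfying the following.

**Assumption 1** *The process is strictly stationary, has mean zero and has an SDF. It satisfies $\mathrm E|X_0|^p\le1$, or $|X_0|\le1$ if $p=\infty$. For each lag $k$, the strong mixing coefficient between $(X_0,X_k)$ and $(X_t,X_{t+k})$ tends to zero as $|t|\to\infty$.*

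Let $\mathcal I=\{0,\ldots,N-1\}^d$ and $B=N^d$. We observe a random array $Y$ on $\mathcal I$ that differs from $X$ at no more than $\epsilon B$ sites. Both the sites and the new values may depend on $X$. The bound $\epsilon$ is known.

An estimator $\hat\theta_{N,K}$ may involve a smoothing parameter $K$, such as a number of lags. We define

$$R_p(\epsilon)=\inf_{\hat\theta}\ \sup_{X\in\mathcal P_p}\ \limsup_{K\to\infty}\ \limsup_{N\to\infty}\ \sup_Y\ \mathrm E(\text{loss}). \tag{2.6}$$

The limits remove sampling and smoothing errors and leave the error due to contamination. We write $a\asymp b$ when $a/b$ lies between two positive constants that do not depend on $\epsilon$.

## 3. Minimax Estimation of an Analysis of Variance

Arrays on $\mathcal I$ are extended by zero to $\mathbb Z^d$. Let

$$\|x\|_r=\Big(B^{-1}\sum_{t\in\mathcal I}|x_t|^r\Big)^{1/r},\qquad \hat S_x(f)=B^{-1}\Big|\sum_{t\in\mathcal I}x_te^{-i2\pi f\cdot t}\Big|^2$$

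be the empirical norm and the periodogram. Let $T_m$ be convolution on $\mathbb Z^d$ with $\check m(t)=\int m(f)e^{i2\pi f\cdot t}df$. The central quantity is

$$\omega_p(\epsilon)=\sup\|T_mu\|_q. \tag{3.1}$$

The supremum is over all $N$, all $m\in\mathcal M$, and all complex arrays $u$ on $\mathcal I$ that have $\|u\|_p\le1$ and at most $\epsilon B$ nonzero entries. It measures how far the filters can spread a sparse disturbance.

Given an observed array $y$, form the *trimmed array* $z$ by setting the $\lfloor\epsilon B\rfloor$ entries of largest absolute value to zero, with ties broken in a fixed order. Let $\Phi_K$ be the Fejér kernel, whose lag window is $\prod_{i=1}^d(1-|k_i|/K)_+$. Our estimator is

$$\hat\theta_{N,K}(m)=\int m\,(\Phi_K*\hat S_z). \tag{3.2}$$

**Theorem 1** *The following hold for every summary $\mathcal M$.*

*(i) For every $N$ and all real arrays $x$ and $y$ that differ at no more than $\epsilon B$ sites,*

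$$\sup_{m\in\mathcal M}\Big|\int m\,(\hat S_z-\hat S_x)\Big|\le6\,\omega_p(\epsilon)\|x\|_p^2.$$

*The same is true if both periodograms are convolved with $\Phi_K$.*

*(ii) We have*

$$2^{-d-4}\,\omega_p(\epsilon)\le R_p(\epsilon)\le6\,\omega_p(\epsilon).$$

*The estimator (3.2) satisfies the upper bound. The lower bound remains true if $\mathcal P_p$ is restricted to finitely dependent processes.*

*(iii) Let $p<\infty$. Then $R_p(\epsilon)=O(\epsilon^{1-2/p})$ if and only if the $T_m$ are uniformly of weak type $(p,p)$. This means that, for some $C$ and all $m\in\mathcal M$, $s>0$ and finitely supported $v$,*

$$\#\{t:|T_mv(t)|>s\}\le Cs^{-p}\sum_t|v_t|^p.$$

The trimming rule makes no attempt to locate the outliers, and it involves neither $p$ nor $\mathcal M$. Part (i) needs no probabilistic assumption, since it compares the result directly with the conventional analysis of the clean data.

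Lemma 1 in the Appendix gives

$$2^{-d}\epsilon^{1-2/p}\sup_{m\in\mathcal M}\Big|\int m\Big|\ \le\ \omega_p(\epsilon)\ \le\ \epsilon^{1/2-1/p}. \tag{3.3}$$

For an analysis of variance the supremum on the left equals one. Every such analysis therefore has a rate between $\epsilon^{1-2/p}$, which is the rate for the variance alone, and its square root.

## 4.1. Rates for the Wavelet Variance

Put $\kappa=\min\{p,\log(1/\epsilon)\}$.

**Theorem 2** *For the time series decomposition (2.2) and the tri-diagonal decomposition (2.4),*

$$R_p(\epsilon)\asymp\kappa\,\epsilon^{1-2/p}.$$

*For the full decomposition (2.3),*

$$R_p(\epsilon)\asymp\kappa^2\epsilon^{1-2/p}.$$

*The constants depend only on $L$.*

For fixed finite $p$, infinitely many scales thus cost only a constant factor more than one variance. For bounded data the two rates are $\epsilon\log(1/\epsilon)$ and $\epsilon\log^2(1/\epsilon)$, and no estimator can remove the logarithms.

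Smoothing is unnecessary for these decompositions. For a time series, put

$$\hat\nu_j^2(x)=\int\mathcal H_j\hat S_x=N^{-1}\sum_{t\in\mathbb Z}\Big(\sum_lh_{j,l}x_{t-l}\Big)^2.$$

Theorems 1 and 2 give, for every $N$,

$$\sum_{j=1}^\infty|\hat\nu_j^2(z)-\hat\nu_j^2(x)|\le C\kappa\,\epsilon^{1-2/p}\|x\|_p^2. \tag{4.1}$$

On clean data each $\hat\nu_j^2$ converges in mean to the wavelet variance, and their sum has expectation $\operatorname{var}(X_t)$. By Scheffé's lemma the sum of their absolute errors tends to zero in mean. Hence $\hat\nu_j^2(z)$ itself attains the minimax rate. The same argument applies to (2.3) and (2.4).

## 4.2. Efficiency

Consider a time series satisfying Assumption 1 with $4<p<\infty$. Suppose that at most $n$ observations are replaced and that $n$ are trimmed, where

$$n=o\big(N^{(p-4)/(2p-4)}\big).$$

With $\epsilon=n/N$, the right side of (4.1) is $o_P(N^{-1/2})$. At a fixed level, $\hat\nu_j^2(X)$ differs from the usual unbiased estimator by $O_P(N^{-1})$. The trimmed estimator therefore inherits any $N^{1/2}$ central limit theorem that the usual estimator satisfies on clean data, such as that of Serroukh et al. (2000). In this range it has asymptotic relative efficiency one and needs no bias correction.

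## 5.1. Frequency Bands for Time Series

Divide $[0,\frac12]$ into finitely or countably many intervals of width at most $\frac14$, and let $m_k(f)$ indicate that $|f|$ lies in the $k$th interval. Let $b(T)$ be the number of intervals of width at least $5/T$.

**Theorem 3** *There is an absolute constant $c>0$ such that every such analysis satisfies*

$$R_p(\epsilon)\ge c\,\epsilon^{1-2/p}\Big\{\sum_Tb(T)^{q/2}\,T^{1-q}\Big\}^{1/q},$$

*where $T$ runs over the powers of two in $[1,1/\epsilon]$. In particular, with absolute constants:*

*(i) the ideal octave bands $[2^{-j-1},2^{-j}]$, $j\ge1$, have $R_p(\epsilon)\ge c\,\kappa^{3/2}\epsilon^{1-2/p}$;*

*(ii) $M$ bands of equal width, with $2\le M\le1/(20\epsilon)$, have $R_p(\epsilon)\ge c\,M^{1/2-1/p}\epsilon^{1-2/p}$;*

*(iii) the SDF under $L^1$ loss has $R_p(\epsilon)\asymp\epsilon^{1/2-1/p}$.*

For bounded data, (i) shows that Daubechies filters are more robust than the ideal filters they approximate. The exponent $3/2$ is the one found by Bourgain (1989) in the Littlewood–Paley inequality. Mondal and Percival (2008) suggest proceeding from wavelets to a robust SDF estimator through wavelet packets. By (iii), in the present model every SDF estimator must give up the wavelet rate.

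## 5.2. Wavenumber Bands for Random Fields

Now let $d=2$ and consider a single band power $\int mS_X$. Let $\Omega=-\Omega$ be a region whose closure lies in $(-\frac12,\frac12)^2$. Suppose that it is bounded by finitely many disjoint simple closed curves, each made of finitely many regular $C^1$ arcs, and lies on one side of each curve.

**Theorem 4**

*(i) If $m=1_\Omega$, all the arcs are straight and $p<\infty$, then $R_p(\epsilon)\asymp\epsilon^{1-2/p}$.*

*(ii) If $m=1_\Omega$ and some arc is not straight, then $R_p(\epsilon)\asymp\epsilon^{1/2-1/p}$.*

*(iii) Let $m(f)=(1-|f|^2/r_0^2)_+^\lambda$, where $0<r_0<\frac12$, $\lambda>0$ and $\lambda\ne\frac12-\frac2p$. Then*

$$R_p(\epsilon)\asymp\epsilon^{\min\{1-2/p,\ 3/4+\lambda/2-1/p\}}.$$

*The constants may depend on $m$ and $p$.*

The power in one disc or annulus, which is the basic quantity in an isotropic spectral analysis, thus has the slowest rate allowed by (3.3). Part (iii) shows that tapering the edge repairs some or all of the loss, and that the exponent jumps as soon as $\lambda$ is positive.

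## 6. Contamination Unrelated to the Process

The lower bound in Theorem 1 uses outliers whose positions depend on the process. Call the contamination *unrelated* if the set of replaced sites and the new values are jointly independent of $X$. They may still have any pattern and any size. Let $R_p^0(\epsilon)$ denote (2.6) under this restriction.

We now act on lagged products instead of observations. Put $\Lambda=\epsilon^{-2/p}$ and take the redescending function

$$\varphi(r)=\begin{cases}r&\text{if }|r|\le\Lambda,\\ \Lambda^2/r&\text{if }|r|>\Lambda.\end{cases}$$

Define

$$\tilde S_y(f)=B^{-1}\sum_{s,t\in\mathcal I}\varphi(y_sy_t)\,e^{-i2\pi f\cdot(t-s)}.$$

**Theorem 5** *For every $X\in\mathcal P_p$ and every $K$,*

$$\limsup_{N\to\infty}\ \sup_{Y\text{ unrelated}}\mathrm E\int|\Phi_K*\tilde S_Y-\Phi_K*S_X|\le\big\{8+(p^2/4-1)^{-1/2}\big\}\,\epsilon^{1-2/p}.$$

*Consequently $R_p^0(\epsilon)\asymp\epsilon^{1-2/p}$ for the SDF and for every analysis of variance, with constants depending only on $p$.*

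For finite $p$, Theorem 1(iii) therefore describes exactly those analyses of variance whose rate does not depend on the contamination being unrelated. The wavelet decompositions are among them.

## 7. Discussion

Under a marginal moment bound, the robustness of an analysis of variance is determined by its filters. Wavelet filters keep the effect of a sparse disturbance concentrated, so a crude trimming before the transform suffices. Many narrow bands, or one sharp curved edge, can spread the same disturbance over the whole record, and then no estimator can recover the faster rate.

Our bounds concern absolute error, so they say little about a component much smaller than $\epsilon^{1-2/p}$. The mean is taken to be known, and we have not sought the best constants. The least favorable processes are finitely dependent, but their range grows as $\epsilon$ decreases. It is polynomial in $1/\epsilon$ for Theorems 2 and 3, and at least exponential in our construction for Theorem 4(ii). Gaussianity or a prescribed mixing rate may therefore permit faster rates.

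## Appendix: Proofs

We write $\langle x,y\rangle=B^{-1}\sum_{t\in\mathcal I}x_t\bar y_t$, so that $\int m\hat S_x=\langle T_mx,x\rangle$. The unnormalized $\ell^r$ norm on $\mathbb Z^d$ is $|x|_r$. Each $T_m$ has a real even kernel and is a self-adjoint contraction on $\ell^2$. The positive constants $c$ and $C$ may change from line to line.

### A.1. Proof of Theorem 1

*Part (i).* Let $n=\lfloor\epsilon B\rfloor$. The array $z$ retains the $B-n$ entries of $y$ that are smallest in absolute value, and at least $B-n$ entries of $y$ agree with $x$. Hence $\|z\|_p\le\|x\|_p$.

The set $D=\{t:z_t\ne x_t\}$ has at most $2n$ elements, and $z1_D$ is nonzero only where $y\ne x$. Therefore $z-x=z1_D-x1_D$ is a sum of three arrays, each with at most $n$ nonzero entries and with norm at most $\|x\|_p$. By Hölder's inequality,

$$\Big|\int m(\hat S_z-\hat S_x)\Big|=|\operatorname{Re}\langle T_m(z-x),z+x\rangle|\le3\omega_p(\epsilon)\|x\|_p\cdot2\|x\|_p.$$

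Multiplying $x_t$ and $z_t$ by $e^{i2\pi g\cdot t}$ translates both periodograms by $g$ and preserves supports and norms. The bound thus holds for every translate. Averaging against the probability density $\Phi_K(g)$ gives the smoothed version.

*Part (ii).* Under Assumption 1, the covariance inequality for strong mixing shows that averages of bounded functions of $(X_t,X_{t+k})$ converge in mean square. By truncation, each sample autocovariance converges in mean. Together with Fejér's theorem, this gives

$$\lim_{K\to\infty}\lim_{N\to\infty}\mathrm E\int|\Phi_K*\hat S_X-S_X|=0.$$

Since $\mathrm E\|X\|_p^2\le1$, part (i) yields the upper bound.

For the lower bound we use a two-point argument, as is usual for minimax bias (Donoho and Liu, 1988). Fix $\omega'<\omega_p(\epsilon)$. Taking the real or imaginary part of a nearly extremal array in (3.1), and then using duality, we find a box $\mathcal I_0$ of size $B_0$, a function $m\in\mathcal M$ and real arrays $u,v$ on $\mathcal I_0$ such that

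$$\|u\|_p\le1,\qquad\|v\|_p\le1,\qquad\#\{t:u_t\ne0\}\le\epsilon B_0,\qquad\langle T_mu,v\rangle\ge\omega'/2.$$

Mark the sites of $\mathbb Z^d$ independently with probability $2^{-d-1}/B_0$. Put $\eta_s=1$ if $s$ is marked and no other marked $s'$ has $s'+\mathcal I_0$ meeting $s+\mathcal I_0$. Otherwise put $\eta_s=0$. Fewer than $2^dB_0$ sites can conflict with $s$, so

$$\pi_0=B_0\Pr(\eta_0=1)\in[2^{-d-2},2^{-d-1}].$$

With independent random signs $\sigma_s$, define

$$X_t^\pm=\tfrac12\sum_s\eta_s\sigma_s(v\pm u)_{t-s}.$$

Both processes are stationary, centered and finitely dependent. At most one term of the sum is nonzero, so $\|(v\pm u)/2\|_p\le1$ gives the moment bound in Assumption 1. The signs remove all cross terms from the covariances, and the SDFs are $S^\pm=\pi_0\hat S_{(v\pm u)/2}$. Hence

$$\int m(S^+-S^-)=\pi_0\langle T_mu,v\rangle\ge2^{-d-3}\omega'.$$

Also $\Pr(X_0^+\ne X_0^-)\le\pi_0\epsilon<\epsilon$. With probability tending to one, the two processes therefore differ at no more than $\epsilon B$ sites of $\mathcal I$. On that event, contaminate $X^+$ into $X^-$. Leave $X^-$ uncontaminated. Any estimator then returns the same value in the two experiments, and its two losses add up to at least $2^{-d-3}\omega'$. This holds for every $K$, so $R_p(\epsilon)\ge2^{-d-4}\omega'$.

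*Part (iii).* Let

$$A=\sup\frac{|T_mu|_q}{(\#D)^{1-2/p}|u|_p},$$

where the supremum is over $m\in\mathcal M$, finite sets $D$ and nonzero $u$ supported in $D$. Since $1/q-1/p=1-2/p$, we have $\omega_p(\epsilon)\le A\epsilon^{1-2/p}$. Conversely, place a given $D$ at the center of a growing box and take $\epsilon=\#D/B$. This shows that

$$\limsup_{\epsilon\to0}\epsilon^{2/p-1}\omega_p(\epsilon)=A.$$

By duality, $A$ is the least constant such that

$$|1_DT_mv|_q\le A(\#D)^{1/q-1/p}|v|_p \tag{A.1}$$

for all $m$, $D$ and $v$. Applying (A.1) to finite subsets of $\{|T_mv|>s\}$ gives the weak type inequality. In the other direction, if $\#\{|g|>s\}\le(W/s)^p$ for all $s$, then

$$\sum_{t\in D}|g_t|^q\le\int_0^\infty qs^{q-1}\min\{\#D,(W/s)^p\}\,ds=\frac p{p-q}W^q(\#D)^{1-q/p}. \tag{A.2}$$

Thus uniform weak type implies $A<\infty$. Part (ii) completes the proof. ∎

### A.2. Proof of Theorem 2

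We need three lemmas. The first applies to every summary.

**Lemma 1** *(a) Let $q\le s\le2$. If $|T_mu|_s\le A|u|_s$ for all $m$ and $u$, then $\omega_p(\epsilon)\le A\epsilon^{1/s-1/p}$. If $q<s$, uniform weak type $(s,s)$ gives the same bound with a different constant.*

*(b) For every box with $B\ge1/\epsilon$ and every $m\in\mathcal M$,*

$$\omega_p(\epsilon)\ge B^{2/p-1}\Big(\sum_{t\in\mathcal I}|\check m(t)|^q\Big)^{1/q}.$$

*Proof of Lemma 1.* For $u$ as in (3.1), Hölder's inequality gives

$$\|T_mu\|_q\le\|T_mu\|_s\le A\|u\|_s\le A\epsilon^{1/s-1/p}.$$

In the weak type case use (A.2) with $D=\mathcal I$ and with the weak type exponent in place of $p$. For (b), take $u$ equal to $B^{1/p}$ at the origin and zero elsewhere. ∎

Taking $s=2$ in (a), and $N=\lceil\epsilon^{-1/d}\rceil$ and the term $t=0$ in (b), gives (3.3).

Let $\psi_j(t)=\sum_lh_{j,l}h_{j,l+t}$ be the kernel of $T_{\mathcal H_j}$. The next lemma follows the decay argument of Daubechies (1992, Section 7.1).

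**Lemma 2** *We have $\psi_j(t)\ge2^{-j-1}$ for $|t|\le c2^j$. If $L\ge4$, there is $\beta>0$ such that, for all integers $s$ and $t$,*

$$|h_{j,t}|\le C2^{-j},\qquad|h_{j,s}-h_{j,t}|\le C2^{-j}(2^{-j}|s-t|)^\beta,$$

*and likewise for $g_j$. The constants depend only on $L$.*

*Proof of Lemma 2.* Write $P(1)=\binom{L-1}{L/2-1}=2^{L-2-2\gamma}$. This coefficient occurs twice in the binomial expansion of $2^{L-1}$. Hence $\gamma\ge0$, and $\gamma>0$ if $L\ge4$.

Let $2^{-j}\le|f|\le\frac12$. The cosine factors in (2.1) have product

$$\Big\{\frac{\sin(2^j\pi f)}{2^j\sin(\pi f)}\Big\}^L\le(2^j|f|)^{-L}.$$

The factors $P$ with $2^l|f|\le1$ have a bounded product, because $P(y)\le1+Cy$. There are at most $\log_2(2^j|f|)$ others, and each is at most $P(1)$. Since $\mathcal H_j\le\mathcal G_{j-1}\le1$, it follows that

$$\mathcal G_j(f)+\mathcal H_j(f)\le C(1+2^j|f|)^{-2-2\gamma},\qquad|f|\le\tfrac12. \tag{A.3}$$

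Now $\psi_j(0)=2^{-j}$, and

$$\psi_j(0)-\psi_j(t)\le C\int|ft|^{1/2}\mathcal H_j(f)\,df\le C2^{-j}(2^{-j}|t|)^{1/2}.$$

This proves the first claim. The others follow from the square root of (A.3) by Fourier inversion, with $\beta=\min(\gamma/2,1)$. ∎

A dyadic cube is a set $2^ak+\{0,\ldots,2^a-1\}^d$ with $k\in\mathbb Z^d$, where now $d$ is 1 or 2. Let $E_a$ be averaging over the dyadic cubes of side $2^a$, and put $\Delta_a=E_{a-1}-E_a$. Call a family of real functions $\{w_Q\}$, indexed by distinct dyadic cubes, *regular* if each $w_Q$ is supported in $Q$, sums to zero and satisfies

$$|\Delta_{a-s}w_Q|\le C2^{-\beta s}(\#Q)^{-1/2},\qquad0\le s<a, \tag{A.4}$$

where $2^a$ is the side of $Q$ and $\beta>0$ is fixed. For coefficients $c_Q$ in a Hilbert space, put

$$\mathcal A\{c_Q\}=\Big(\sum_Q|c_Q|^2\,1_Q/\#Q\Big)^{1/2}.$$

Write $(x,w)=\sum_tx_tw(t)$.

We use the following published inequality. A conditionally symmetric martingale in a Hilbert space, started at zero and with differences $d_n$, satisfies

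$$\Big(\mathrm E\Big|\sum d_n\Big|^r\Big)^{1/r}\le C\sqrt r\,\Big\{\mathrm E\Big(\sum|d_n|^2\Big)^{r/2}\Big\}^{1/r},\qquad2\le r<\infty, \tag{A.5}$$

with an absolute constant. See Wang (1991) for $r\ge3$ and Burkholder (1988) for the remaining range.

**Lemma 3** *For a finite regular family, $2\le r<\infty$, and Hilbert space valued $c_Q$ and $x$,*

$$\Big|\sum_Qc_Qw_Q\Big|_r\le C\sqrt r\,|\mathcal A\{c_Q\}|_r, \tag{A.6}$$

$$|\mathcal A\{(x,w_Q)\}|_r\le C\sqrt r\,|x|_r. \tag{A.7}$$

*The constants depend only on those in (A.4).*

*Proof of Lemma 3.* We may treat each maximal cube separately and give it the uniform probability measure. If $Q$ has side $2^{a(Q)}$, then

$$\sum_Qc_Qw_Q=\sum_{s\ge0}x^{(s)},\qquad x^{(s)}=\sum_{Q:\,a(Q)>s}c_Q\,\Delta_{a(Q)-s}w_Q.$$

On a cube $Q$ of the family with side $2^{a+s}$, (A.4) bounds $|\Delta_ax^{(s)}|$ by $C2^{-\beta s}|c_Q|(\#Q)^{-1/2}$. Off such cubes $\Delta_ax^{(s)}$ vanishes. Halving one coordinate at a time gives a conditionally symmetric martingale, and it splits each $\Delta_ax^{(s)}$ into $d$ differences that obey twice this bound. By (A.5),

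$$|x^{(s)}|_r\le C\sqrt r\,2^{-\beta s}|\mathcal A\{c_Q\}|_r.$$

Summing over $s$ proves (A.6).

Now put $c_Q=(x,w_Q)$. The dual of (A.6) for $r=2$, applied to $x1_{Q'}$, gives

$$\sum_{Q\subseteq Q'}|c_Q|^2\le C\sum_{t\in Q'}|x_t|^2. \tag{A.8}$$

This proves (A.7) for $r=2$. For $\rho=r/2>1$ we use an argument of Garsia (1973). Let $V=\mathcal A\{c_Q\}^2$ and $V_Q=\sum_{Q'\supseteq Q}|c_{Q'}|^2/\#Q'$. Since $V_Q$ increases as $Q$ shrinks, there are $\delta_Q\ge0$ with $V_Q^{\rho-1}=\sum_{Q'\supseteq Q}\delta_{Q'}$. Convexity, applied along the chain of cubes containing each $t$, gives the first inequality in

$$\sum_tV(t)^\rho\le\rho\sum_Q|c_Q|^2V_Q^{\rho-1}=\rho\sum_{Q'}\delta_{Q'}\sum_{Q\subseteq Q'}|c_Q|^2\le C\rho\sum_t|x_t|^2V(t)^{\rho-1}.$$

The last step is (A.8). Hölder's inequality yields $|V|_\rho\le C\rho|x|_r^2$, which is (A.7). ∎

*Proof of Theorem 2.* By Theorem 1 it suffices to estimate $\omega_p(\epsilon)$.

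*Upper bounds.* Fix an integer $j_0$ with $2^{j_0}\ge L$. For a dyadic interval $Q$ of length $2^{j+j_0}$, $j\ge1$, put

$$w_Q(t)=(\#Q)^{1/2}h_{j,t-\min Q}.$$

This family is regular. For $L\ge4$ that follows from Lemma 2. For $L=2$ it holds because $|h_{j,t}|\le2^{-j}$ and $\Delta_aw_Q=0$ for $a<j$.

Let $|a_j|\le1$ for $j\le J$, and consider

$$x\mapsto\sum_{j\le J}a_j\sum_{\#Q=2^{j+j_0}}(x,w_Q)w_Q. \tag{A.9}$$

By (A.6) and (A.7), this operator has norm at most $Cr$ on $\ell^r$. Average it over the $2^{J+j_0}$ translations of the dyadic grid. The level $j$ term acquires the kernel

$$a_j\sum_{l\in\mathbb Z}h_{j,s-l}h_{j,t-l}=a_j\psi_j(s-t).$$

The average is therefore $T_m$ with $m=\sum a_j\mathcal H_j$, and $|T_mx|_r\le Cr|x|_r$.

For (2.4), apply the same argument on dyadic squares to each of $h_j\otimes h_j$, $g_j\otimes h_j$ and $h_j\otimes g_j$. Each gives a regular family, so the bound is again $Cr$.

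For (2.3), $T_m$ is an average of translates of

$$x\mapsto\sum_{Q,Q'}a_{QQ'}c_{QQ'}\,w_Q\otimes w_{Q'},\qquad c_{QQ'}=(x,w_Q\otimes w_{Q'}),$$

where $Q$ and $Q'$ are intervals and $|a_{QQ'}|\le1$. We iterate the Hilbert space inequalities, in the spirit of Pipher (1986). Put $e_Q=(\#Q)^{-1/2}1_Q$ and

$$F(t,t')^2=\sum_{Q,Q'}|c_{QQ'}|^2e_Q(t)^2e_{Q'}(t')^2.$$

Apply (A.6) in $t$ for each fixed $t'$. Then, for each fixed $t$, apply it in $t'$ to the $\ell^2$-valued coefficients $\{a_{QQ'}c_{QQ'}e_Q(t)\}_Q$. This bounds the $\ell^r$ norm of the image of $x$ by $Cr|F|_r$. Next apply (A.7) in $t'$ to the $\ell^2$-valued function $\{(x(\cdot,t'),w_Q)e_Q(t)\}_Q$, and then apply it in $t$. This gives $|F|_r\le Cr|x|_r$.

Thus $T_m$ has norm at most $Cr^k$ on $\ell^r$, where $k=2$ for (2.3) and $k=1$ otherwise. By duality the same is true on $\ell^{r/(r-1)}$. Choose $r=\min\{p,2+\log(1/\epsilon)\}$. Then $r\le4\kappa$ and $\epsilon^{-1/r}\le e\,\epsilon^{-1/p}$, so Lemma 1(a) gives

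$$\omega_p(\epsilon)\le Cr^k\epsilon^{1-1/r-1/p}\le C\kappa^k\epsilon^{1-2/p}.$$

*Lower bounds.* Take $N=\lceil\epsilon^{-1/d}\rceil$. Let $m=\sum\sigma_im_i$, with independent random signs on a sufficiently large finite set of components. By Jensen's inequality, $\mathrm E|\check m(t)|^q\ge\max_i|\check m_i(t)|^q$. On $\mathcal I$, Lemma 2 bounds $\max_i|\check m_i|$ from below by

$$\frac c{1+t},\qquad\frac c{(1+t_1)(1+t_2)},\qquad\frac c{\{1+\max(t_1,t_2)\}^2}$$

for (2.2), (2.3) and (2.4), respectively. Since $e^{\kappa/2}\le N$ and $\kappa(q-1)\le2$,

$$\sum_{s=1}^Ns^{-q}\ge\sum_{s=1}^Ns^{1-2q}\ge e^{-2}\sum_{1\le s\le e^{\kappa/2}}s^{-1}\ge c\kappa.$$

Some choice of signs therefore has $\sum_{t\in\mathcal I}|\check m(t)|^q\ge c\kappa^k$. Finally $\kappa^{1/p}\le2$, so $\kappa^{1/q}\ge\kappa/2$. Lemma 1(b) gives $\omega_p(\epsilon)\ge c\kappa^k\epsilon^{1-2/p}$. ∎

### A.3. Proof of Theorem 3

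A band $[a,a']$ has kernel $g(t)/(\pi t)$, where $g(t)=\sin(2\pi a't)-\sin(2\pi at)$. We have

$$g(t)^2=\sin^2(2\pi at)+\sin^2(2\pi a't)-\cos\{2\pi(a'-a)t\}+\cos\{2\pi(a'+a)t\}.$$

Let $w=a'-a\le\frac14$. Both $a'-a$ and $a'+a$ are at distance at least $w$ from the integers, and so is at least one of $2a$ and $2a'$. For any $\xi$ with this property, the mean of $\cos(2\pi\xi t)$ over $T$ consecutive integers is at most $1/(2Tw)$ in absolute value. If $w\ge5/T$, the mean of $g^2$ over $T\le t<2T$ is therefore at least

$$\frac12-\frac5{4Tw}\ge\frac14.$$

Let $G$ be the sum of $g^2$ over the $b(T)$ bands of this kind. Then $G\le4b(T)$, and its mean is at least $b(T)/4$. Hence the mean of $G^{1/2}$ is at least $b(T)^{1/2}/8$.

Form $m$ by giving independent random signs to all bands of width at least $5\epsilon$. The inequalities of Khinchin and Jensen give, for $T\le1/\epsilon$,

$$\mathrm E\sum_{T\le t<2T}|\check m(t)|^q\ge c\,b(T)^{q/2}T^{1-q}.$$

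Sum over $T$, and apply Lemma 1(b) with $N=\lceil2/\epsilon\rceil$ and then Theorem 1. This proves the general bound.

For (i), the claim follows from (3.3) if $\kappa<12$. Otherwise keep the terms $T=2^i$ with $\kappa/2\le i\le\kappa$. For these, $b(T)=i-4\ge\kappa/6$ and $T^{1-q}\ge\frac14$. The sum is at least $c\kappa^{1+q/2}$, and $\kappa^{1/q}\ge\kappa/2$.

For (ii), keep the term with $10M\le T<20M$, for which $b(T)=M$.

For (iii), the SDF has $\omega_p$ at least as large as that of any analysis into equal bands. Take $M=\lfloor1/(20\epsilon)\rfloor$ when $\epsilon\le1/40$. The remaining values of $\epsilon$, and the upper bound, are covered by (3.3). ∎

### A.4. Proof of Theorem 4

We first record a transference argument of a standard kind; compare Jodeit (1970).

**Lemma 4** *Let $m$ have compact support in $(-\frac12,\frac12)^2$. If the multiplier $m$ is bounded on $L^s(\mathbb R^2)$, $1\le s<\infty$, then $T_m$ is bounded on $\ell^s(\mathbb Z^2)$. For $s>1$ the same implication holds for weak type $(s,s)$.*

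*Proof of Lemma 4.* Choose a Schwartz function $\zeta$ whose Fourier transform equals one on the support of $m$. Comparison of kernels shows that $T_m$ is the composition of three maps: $u\mapsto\sum_tu_t\zeta(\cdot-t)$, the Euclidean multiplier, and $g\mapsto(\zeta*g)|_{\mathbb Z^2}$. The first and last are bounded for $s=1$ and $s=\infty$. By interpolation they are bounded on all the intermediate strong and weak spaces. ∎

Fefferman's (1971) argument shows that the disc is not an $L^s$ multiplier for $s\ne2$. To reach the extreme rate in (3.3), we also need the tubes in the Besicovitch set to overlap evenly. The next lemma combines the construction of Keich (1999) with the $L^2$ estimate of Córdoba (1977).

For $a=\sum_{k=1}^na_k2^{-k}$ with $a_k\in\{0,1\}$, let

$$l_a(x)=\sum_{k=1}^na_k2^{-k}(x-k/n).$$

Let $U_a$ and $U_a^*$ be the parts of the strip $0\le x_2-l_a(x_1)<2^{-n}$ that lie over $0\le x_1\le1$ and $2\le x_1\le3$, respectively. All these sets lie in $[0,3]\times[-1,4]$.

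**Lemma 5** *The $2^n$ sets $U_a^*$ are disjoint and have total area one. The union of the $U_a$ has area at most $3/n$, and $\int(\sum_a1_{U_a})^2\le3n$.*

*Proof of Lemma 5.* For $x\ge2$, the numbers $x-k/n$ are at least one and decrease in $k$. If $a>a'$ first differ in digit $i$, then

$$l_a(x)-l_{a'}(x)\ge(x-i/n)\Big(2^{-i}-\sum_{i<k\le n}2^{-k}\Big)\ge2^{-n}.$$

This proves disjointness, and each $U_a^*$ has area $2^{-n}$.

Let $(i-1)/n\le x\le i/n$. The terms of $l_a(x)$ with $k<i$ have at most $2^{i-1}$ possible sums. The other terms have a sum in $[-4\cdot2^{-i}/n,0]$. The section of $\bigcup U_a$ at $x$ thus has length at most $2/n+2^{i-1-n}$. Integration gives the bound $3/n$.

Finally, strips whose slopes differ by $k2^{-n}$ meet in area $2^{-n}/k$. The integral is therefore at most $1+2\sum_{1\le k<2^n}1/k\le3n$. ∎

*Proof of Theorem 4.* Again it suffices to estimate $\omega_p(\epsilon)$.

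*Part (i).* After triangulation, $1_\Omega$ is almost everywhere a finite sum of products of indicators of half-planes. By the M. Riesz theorem it is a multiplier on $L^q(\mathbb R^2)$. Lemmas 4 and 1(a) give the upper bound, and (3.3) gives the lower bound.

*Part (ii).* The upper bound is in (3.3). The normals at the interior points of a non-straight $C^1$ arc fill an interval of directions. We can therefore fix an invertible linear map $A$ such that, for each $a\in[0,1]$, the vector $A(1,a)$ is normal to the arc at some interior point $f_a$.

Take $n=\lceil1/\epsilon\rceil$ in Lemma 5. Let $0\le\phi\le1$ be smooth, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Put

$$\phi_a(x)=\phi(x_1)\,\phi\big(2^n\{x_2-l_a(x_1)\}\big),\qquad u_a(t)=e^{i2\pi f_a\cdot t}\phi_a(A^{-1}t/M),$$

where $M$ is a large integer. With $m$ extended periodically, Poisson summation gives

$$T_mu_a(t)=e^{i2\pi f_a\cdot t}\int_{\mathbb R^2}m(f_a+A^{-\top}\xi/M)\,\hat\phi_a(\xi)\,e^{i2\pi\xi\cdot A^{-1}t/M}d\xi.$$

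As $M\to\infty$, the factor $m$ tends almost everywhere to the indicator of a half-plane bounded by $\xi\cdot(1,a)=0$. By dominated convergence, the integral differs from $\Pi_a(A^{-1}t/M)$ by $o(1)$, uniformly in $t$, where

$$\Pi_a(x)=\tfrac12\phi_a(x)\pm\frac i{2\pi}\,\mathrm{p.v.}\!\int\phi_a\{x-s(1,a)\}\frac{ds}s.$$

Consider the half of $U_a^*$ on which $2^n\{x_2-l_a(x_1)\}\in[\frac14,\frac34]$. There the integrand equals $\phi(x_1-s)/s$ and is supported in $1\le s\le3$. Hence $|\Pi_a|\ge1/(12\pi)$ on that half.

Fix a half-open square $V$ with integer corners that contains $A([0,3]\times[-1,4])$. Use $MV\cap\mathbb Z^2$ as the box, which is allowed by translation invariance. Averages over this box are Riemann sums, with limiting factor $c_0=|\det A|/\mathrm{area}(V)\le1/15$.

Let $u=\sum_a\sigma_au_a$ with independent random signs. Pointwise,

$$\mathrm E|T_mu|\ge\max_a|T_mu_a|,\qquad\mathrm E|u|^4\le3\Big(\sum_a|u_a|^2\Big)^2.$$

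Lemma 5 now shows that, for all large $M$,

$$\mathrm E\|T_mu\|_1\ge c_1=c_0/80,\qquad\mathrm E\|u\|_4^4\le n,$$

and that $u$ is nonzero on at most a fraction $1/n\le\epsilon$ of the box.

Let $u'$ equal $u$ where $|u|\le2\sqrt n/c_1$, and zero elsewhere. The fourth moment bound gives $\mathrm E\|u-u'\|_2^2\le c_1^2/4$. Since $T_m$ is a contraction on $\ell^2$, we get $\mathrm E\|T_mu'\|_1\ge c_1/2$. For some choice of signs, therefore,

$$\|T_mu'\|_q\ge c_1/2,\qquad\|u'\|_p\le(2\sqrt n/c_1)\,\epsilon^{1/p}\le C\epsilon^{1/p-1/2}.$$

This proves $\omega_p(\epsilon)\ge c\,\epsilon^{1/2-1/p}$.

*Part (iii).* We use two theorems on the planar multiplier $(1-|\xi|^2)_+^\lambda$.

- It is bounded on $L^s$, $1\le s\le2$, when $\lambda>\max(0,2/s-3/2)$ (Carleson and Sjölin, 1972; for $s=1$ its kernel is integrable).
- It is of weak type $(s,s)$ when $1<s<4/3$ and $\lambda=2/s-3/2$ (Seeger, 1996).

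If $\lambda>\frac12-\frac2p$, use the first with $s=q$. If $\lambda<\frac12-\frac2p$, use the second with $1/s=\frac34+\frac\lambda2$, and note that $s>q$. Lemmas 4 and 1(a) give the upper bound in both cases.

For the lower bound, the Bessel function formula for the kernel gives, for some constant $\alpha$,

$$\check m(t)=c|t|^{-3/2-\lambda}\{\cos(2\pi r_0|t|-\alpha)+O(|t|^{-1})\}.$$

On $[N/2,N)^2$, increasing $t_1$ by one advances the phase by an amount between $2\pi r_0/3$ and $2\pi r_0<\pi$. Of any two such neighbors, at least one has its cosine bounded away from zero. For all $N$ larger than a constant,

$$\sum_{t\in\mathcal I}|\check m(t)|^q\ge cN^{2-(3/2+\lambda)q}.$$

Lemma 1(b) with $N\asymp\epsilon^{-1/2}$ gives $\omega_p(\epsilon)\ge c\,\epsilon^{3/4+\lambda/2-1/p}$. Also (3.3) gives $\omega_p(\epsilon)\ge c\,\epsilon^{1-2/p}$. ∎

### A.5. Proof of Theorem 5

For complex arrays $a$ and $b$, let

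$$J(a,b)(f)=B^{-1}\sum_{s,t\in\mathcal I}a_sb_te^{-i2\pi f\cdot(t-s)}.$$

The Cauchy–Schwarz inequality and Parseval's identity give $\int|J(a,b)|\le\|a\|_2\|b\|_2$. We express $\tilde S$ as a mixture of such terms by a Fourier transform in $\log|r|$. This device is familiar from operator inequalities (Bhatia and Parthasarathy, 2000).

Put $\chi_\xi(r)=\operatorname{sign}(r)|r|^{i\xi}$, with $\chi_\xi(0)=0$. This function is multiplicative. With $s=\log(|r|/\Lambda)$ we have $\varphi(r)=\Lambda\operatorname{sign}(r)e^{-|s|}$, and $e^{-|s|}$ is the Cauchy characteristic function. Hence

$$\tilde S_y=\int_{\mathbb R}\Lambda^{1-i\xi}J\{\chi_\xi(y),\chi_\xi(y)\}\frac{d\xi}{\pi(1+\xi^2)}. \tag{A.10}$$

*Effect of $\varphi$ on clean data.* If $p=\infty$, then $\tilde S_X=\hat S_X$. Otherwise

$$r-\varphi(r)=\Lambda^{1-p/2}\operatorname{sign}(r)|r|^{p/2}\zeta(s),\qquad\zeta(s)=(e^s-e^{-s})e^{-ps/2}1_{s>0}.$$

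Here $\zeta(s)=\int e^{i\xi s}\rho(\xi)\,d\xi$, with

$$\rho(\xi)=\{\pi(p/2-1+i\xi)(p/2+1+i\xi)\}^{-1}.$$

The Cauchy–Schwarz inequality gives $\int|\rho|\le(p^2/4-1)^{-1/2}$. Thus $\hat S_X-\tilde S_X$ is a mixture, with total weight at most $(p^2/4-1)^{-1/2}\Lambda^{1-p/2}$, of terms $J(a,a)$ with $a_t=|X_t|^{p/2}\chi_\xi(X_t)$. Therefore

$$\mathrm E\int|\hat S_X-\tilde S_X|\le(p^2/4-1)^{-1/2}\epsilon^{1-2/p}. \tag{A.11}$$

*Effect of contamination.* Condition on the set $D$ of replaced sites and on the new values. This does not change the law of $X$. Fix $\xi$, and write $a_t=\chi_\xi(X_t)$ and $\chi_\xi(Y_t)=a_t+\delta_t$. Then $\delta_t=1_D(t)(b_t-a_t)$, where the $b_t$ are nonrandom and $|b_t|\le1$. We have

$$J(a+\delta,a+\delta)-J(a,a)=J(\delta,\delta)+J(\delta,a)+J(a,\delta),$$

and $\int|J(\delta,\delta)|\le4\epsilon$. The lag $k$ coefficient of $\mathrm EJ(\delta,a)$ is

$$\Big(B^{-1}\sum_{t\in D}b_t\Big)\mathrm Ea_0-\frac{\#D}B\,\mathrm E(a_0a_k)+O(|k|/N),$$

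uniformly in $\xi$ and in the contamination. As a sequence in $k$, the first term is the Fourier transform of a point mass of modulus at most $\epsilon$. The second is the transform of a cross-spectral measure of total variation at most $\epsilon\,\mathrm E|a_0|^2\le\epsilon$. For fixed $K$, it follows that

$$\int|\Phi_K*\mathrm EJ(\delta,a)|\le2\epsilon+o(1),$$

and likewise for $J(a,\delta)$. By (A.10),

$$\int|\Phi_K*(\mathrm E\tilde S_Y-\mathrm E\tilde S_X)|\le8\Lambda\epsilon+o(1)=8\epsilon^{1-2/p}+o(1). \tag{A.12}$$

*Sampling error.* Given the contamination, $\varphi(Y_tY_{t+k})$ is a function of $(X_t,X_{t+k})$ bounded by $\Lambda$. By Assumption 1, the variance of each of the finitely many coefficients of $\Phi_K*\tilde S_Y$ tends to zero, uniformly in the contamination. Also $\Phi_K*\mathrm E\hat S_X\to\Phi_K*S_X$. Together with (A.11) and (A.12), this proves the stated inequality. Letting $K\to\infty$ gives the upper bound on $R_p^0(\epsilon)$.

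*Lower bound.* Let the $X'_t$ be independent, equal to each of $\pm\epsilon^{-1/p}$ with probability $\epsilon/4$ and to zero otherwise. Both $X'$ and the zero process belong to $\mathcal P_p$. With probability tending to one, $X'$ has at most $\epsilon B$ nonzero entries on $\mathcal I$, and on that event it can serve as unrelated contamination of the zero process. The two SDFs differ by the constant $\epsilon^{1-2/p}/2$. The two-point argument of Section A.1 gives $R_p^0(\epsilon)\ge\epsilon^{1-2/p}/4$. ∎
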